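# Information Loss of Soft Quantizer Codebooks at Finite Temperature

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much class information is lost by the best codebook of size $C$ when the nearest-neighbor rule is relaxed to Gibbs weights with inverse temperature $\beta$. We work at the population level in fixed dimension $d$, with a positive continuous feature density on a convex body and positive, continuously differentiable class posteriors. For fixed $\beta$ there is a dichotomy. If the posterior is constant along the gradient lines of a convex function of unit slope, the loss decays at least polynomially in $C$. Otherwise it is asymptotic to $\Lambda/\sqrt{2\beta\log C}$, where $\Lambda>0$ is the value of an explicit variational problem. In the second case, asymptotically optimal codevectors must migrate away from the data and collide, and they may put all the data in one Voronoi cell. If instead $\log C\ll\beta\ll C^{2/d}$ and the posterior is constant on no line segment, then a uniform grid that ignores the labels is asymptotically optimal.**

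***Index Terms*—Information theory, quantization, soft assignment, high-resolution theory, Fisher information, convex analysis.**

## I. Introduction

A nearest-neighbor quantizer is hard to train by gradient descent, because its output is piecewise constant in the codevectors. The usual remedy is to assign a feature $x$ to a codevector $m_k$ with a weight proportional to $e^{-\beta|x-m_k|^2/2}$. Lazebnik and Raginsky [1] learn supervised codebooks in this way. They minimize the information about a class label that is lost by the soft assignment, holding $\beta$ fixed, and then encode test data with the hard rule. They also report that the learned codevectors may crowd together or travel far from the data.

We ask *how small the relaxed objective can be made*. One might expect $\beta$ to be a harmless parameter, since moving two codevectors apart sharpens the boundary between them as much as we like. The issue is whether all the boundaries can be sharpened at once.

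This paper shows that, outside an explicit class of exceptional posteriors, they cannot. The resolution of the soft encoder is limited by the scale
$$\beta+\sqrt{2\beta\log C},$$
and we find the exact constants in the resulting asymptotics. The first term is the resolution of an additive Gaussian channel. The second is obtained by repeating distant codevectors exponentially many times. At fixed $\beta$, halving the optimal loss therefore takes $C^{4+o(1)}$ codevectors in place of $C$. For a hard grid quantizer, a constant factor suffices.

Section II reviews earlier work. Section III derives the variational problem and states the main theorem. Section IV evaluates it for growing and for fixed $\beta$. Section V treats the exceptional posteriors, and Section VI discusses the scope of the results. The appendices prove the lower and upper bounds.

## II. Previous Work

Gibbs relaxations of structured quantizers were developed by Rao et al. [2] within deterministic annealing [3]. Sinkkonen, Kaski and Klami [4], [5] used soft memberships with a relative entropy objective, and related fine partitions to quantization in the Fisher metric of the posterior. The same metric appears below. The particular objective that we analyze is Eq. (13) of [1].

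The high-resolution results closest to ours concern *hard* encoders. They include quantization for detection [6] and a Zador theorem for Bregman divergences [7]. For unconstrained partitions, the information loss is $O(C^{-2/(|\mathcal Y|-1)})$, where $\mathcal Y$ is the label set [8]; see [9] for multiplicative bounds. These rates are all polynomial in $C$, and they do not account for the constraint imposed by the Gibbs weights.

For *soft* encoders, recent work studies convergence to hard assignment as the temperature vanishes [10], [11], and entropic quantization with free mixture weights [12]. We know of no earlier asymptotics for the minimum of the objective of [1] over all codebooks.

Our lower bound adapts the integration by parts behind the van Trees inequality [13]. It also uses the classical identity between the Hessian of a Gaussian log-likelihood ratio and a posterior covariance [14]. The main additional difficulty is that the codevectors may lie arbitrarily far away, so the Fisher information of the encoder has no a priori bound.

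## III. The Approach

Section III-A fixes the setting, Section III-B motivates the limiting problem, and Section III-C gives the main theorem.

### A. Background: The Relaxed Information Loss

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $\rho$ and with the origin in its interior. The feature $X$ has a continuous density $p>0$ on $\mathcal X$. The label $Y$ takes finitely many values, and its posterior probabilities $P_x(y)$ are positive and continuously differentiable on $\mathcal X$. Logarithms are natural. Define
$$G(x)=\sum_y\frac{\nabla P_x(y)\nabla P_x(y)^T}{P_x(y)},\qquad J=\mathbb E\operatorname{tr}G(X).$$
Thus $G(x)v=0$ exactly when the derivative of $P_x$ in direction $v$ vanishes. By Taylor's theorem and positivity,
$$D(P_x\|P_{x+h})=\tfrac12h^TG(x)h+o(|h|^2),\qquad D(P_x\|P_{x'})=O(|P_x-P_{x'}|^2).\tag{1}$$

A codebook $\mathcal M$ is a list of at most $C$ points $m_k\in\mathbb R^d$, where $C\ge2$. We allow repetitions; by continuity, this changes no infimum below. Given $X=x$, the index $K$ is drawn with probabilities
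$$w_k(x)=\frac{e^{-\beta|x-m_k|^2/2}}{\sum_je^{-\beta|x-m_j|^2/2}},$$
and $\mathbb E_x$ denotes the average over this draw. The population version of the relaxed objective, minimized over the class distributions $\pi_k$, is
$$L_\beta(\mathcal M)=\min_{\{\pi_k\}}\mathbb E\,D(P_X\|\pi_K)=I(X;Y)-I(K;Y).$$
We write $L^*(C,\beta)$ for its infimum over $\mathcal M$.

Convex functions on $\mathcal X$ are always taken to be Lipschitz. We use Alexandrov's theorem in the following form [15, Theorem 14.25]. If $\phi$ is convex, then for almost every interior $x$ there is a matrix $H(x)\succeq0$ such that all subgradients at $x+h$ equal $\nabla\phi(x)+H(x)h+o(|h|)$. Moreover, $H$ is the density of the absolutely continuous part of the distributional Hessian. We call such points *regular*.

We also use three elementary facts [16]. The gradient of a convex function is continuous on the set where it exists. When convex functions converge, their gradients converge wherever the limit is differentiable. Finally, $\phi$ is the supremum of its tangent planes at any full-measure set of regular points.

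### B. The Constraint Imposed by Gibbs Weights

Put $\tau=\log C$ and
$$\psi(x)=\log\sum_ke^{\beta\langle x,m_k\rangle-\beta|m_k|^2/2},\qquad g_k(x)=-\log w_k(x).$$
The function $\psi$ is convex, and its Hessian is the Fisher information of $K$ about $x$:
$$\nabla\psi=\beta\,\mathbb E_xm_K,\quad \nabla\log w_k=\beta m_k-\nabla\psi,\quad \nabla^2\psi=\mathbb E_x[\nabla\log w_K\nabla\log w_K^T].\tag{2}$$
Since $K$ takes at most $C$ values,
$$g_k\ge0,\qquad \mathbb E_xg_K\le\tau,\qquad \Pr\{g_K>\tau+u\mid X=x\}\le e^{-u}.\tag{3}$$

We consider sequences of pairs $(C,\beta)$ along which
$$t\triangleq\beta+\sqrt{2\beta\tau}\to\infty,\qquad \beta/t\to\theta\in[0,1].\tag{4}$$
Then $2\beta\tau/t^2\to(1-\theta)^2$. Fixed $\beta$ gives $\theta=0$, and $\log C=o(\beta)$ gives $\theta=1$. In terms of $\xi_k=\beta m_k/t$,
$$\frac{2\beta}{t^2}g_k(x)=|\xi_k|^2-\frac{2\beta}{t}\left(\langle x,\xi_k\rangle-\frac{\psi(x)}t\right).\tag{5}$$

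If $\psi/t$ approaches a convex function $\phi$, we expect $\xi_K$ to be close to $\nabla\phi(X)$. Equations (3) and (5) then restrict the range of
$$\Gamma_\phi(x)=|\nabla\phi(x)|^2-2\theta\big(\langle x,\nabla\phi(x)\rangle-\phi(x)\big).$$
Accordingly, we call a convex $\phi$ *$\theta$-admissible* if
$$\operatorname{osc}\Gamma_\phi\le(1-\theta)^2,$$
where osc denotes the essential supremum minus the essential infimum. The Cramér–Rao bound suggests the cost
$$F(\phi)=\sup_{\epsilon>0}\ \tfrac12\,\mathbb E\operatorname{tr}\big[G(X)(H(X)+\epsilon I)^{-1}\big].$$
Our variational problem is
$$\Lambda(\theta)=\inf\{F(\phi):\ \phi\text{ is }\theta\text{-admissible}\}.$$

For $\phi=a|x|^2/2$ we have $\Gamma_\phi=a(a-\theta)|x|^2$ and $F(\phi)=J/(2a)$. Hence $\Lambda(\theta)$ is finite. If $J>0$ and $0<\theta<1$, taking $a$ slightly larger than $\theta$ gives
$$\theta\Lambda(\theta)<J/2.\tag{6}$$

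### C. Trading off Temperature and Codebook Size

The preceding argument fails if the codevectors escape faster than the scale $t/\beta$. Escape turns out to be useful only for the following posteriors.

**Definition.** The posterior is *fanned* if some convex $\phi$ satisfies $|\nabla\phi|=1$ and $G\nabla\phi=0$ almost everywhere on $\mathcal X$.

For example, a posterior that ignores some direction is fanned, with $\phi$ linear. So is one that depends only on the direction of $x$ from a point outside $\mathcal X$, with $\phi$ the distance to that point. A posterior that is not fanned has $G\not\equiv0$, and hence $F(\phi)>0$ for every convex $\phi$.

**Theorem 1.** *Suppose that the posterior is not fanned. Then $0<\Lambda(\theta)<\infty$ for all $\theta\in[0,1]$. Along every sequence satisfying (4),*
$$\liminf\ t\,L^*(C,\beta)\ge\Lambda(\theta).$$
*If $\theta<1$, then $t\,L^*(C,\beta)\to\Lambda(\theta)$.*

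The theorem follows from two propositions, proved in Appendices A and B. Throughout, $R=\min_k|m_k|$.

**Proposition 1.** *Suppose that the posterior is not fanned, that (4) holds, and that a sequence of codebooks has $tL_\beta(\mathcal M)=O(1)$. Then $R=O(t/\beta)$. Moreover, there is a $\theta$-admissible $\phi$ such that, along a subsequence,*
$$\mathbb E\,|\beta m_K/t-\nabla\phi(X)|^2\to0,\qquad\liminf\ tL_\beta(\mathcal M)\ge F(\phi).$$

**Proposition 2.** *Suppose that (4) holds with $\theta<1$. For every $\eta>0$ there are $\kappa>0$ and codebooks, eventually of size at most $C^{1-\kappa}$, with $\limsup tL_\beta(\mathcal M)\le\Lambda(\theta)+\eta$. Their rescaled codevectors $\beta m_k/t$ lie in a fixed bounded set and on the grid $t^{-3/4}(\mathbb Z+\frac12)^d$.*

*Proof of Theorem 1.* The two propositions give the lower bound and the limit. For $\theta<1$, applying Proposition 1 to nearly optimal codebooks also gives $\Lambda(\theta)\ge F(\phi)>0$. If $\phi$ is $1$-admissible, then $\phi/2$ is $\frac12$-admissible, so $\Lambda(1)\ge\Lambda(\frac12)/2>0$. ∎

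## IV. Evaluating the Limit

### A. Growing $\beta$: A Gaussian Floor

Call a segment *flat* if it has positive length and $P_x$ is constant on it. Call the posterior *unruled* if the points lying on no flat segment are dense in $\mathcal X$. For instance, the posterior of two Gaussian classes whose inverse covariances differ by a definite matrix is unruled, because its level sets are ellipsoids.

**Theorem 2.** *Suppose that the posterior is unruled, $\beta\to\infty$ and $\log C=o(\beta)$. Then*
$$L^*(C,\beta)\ge(1-o(1))\frac{J}{2\beta}.$$
*If also $\beta=o(C^{2/d})$, a uniform cubic grid of at most $C$ points attains this value asymptotically.*

*Proof.* We first check that a fanned posterior cannot be unruled. Let $\phi$ be as in the definition; it is 1-Lipschitz. At any interior $x$ it has a unit subgradient $u$, obtained as a limit of gradients. Hence $\phi(x+su)=\phi(x)+s$ for small $s>0$. Every subgradient $u'$ at $x+su$ has $|u'|\le1$ and $\langle u',u\rangle\ge1$, so $\nabla\phi(x+su)=u$. Continuity gives $G(x+su)u=0$, and so $x$ lies on a flat segment.

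Theorem 1 therefore applies, and it remains to compute $\Lambda(1)$. Let $\phi$ be $1$-admissible with $F(\phi)<\infty$. After adding a constant, $\Gamma_\phi=0$ on a full-measure set of regular points. The tangent planes at these points have the form $\langle x,m\rangle-|m|^2/2$. Taking their supremum gives
$$\phi(x)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,Z)^2$$
for a compact set $Z$.

Let $U=\operatorname{int}\mathcal X\setminus Z$. For $x\in U$, let $m$ be a nearest point of $Z$. It is the unique nearest point for every point strictly between $x$ and $m$. So on an initial part of this open segment, $\phi$ is differentiable with gradient $m$.

If $x$ is regular, it follows that $Hv=0$ for $v=\nabla\phi(x)-x\ne0$, and therefore
$$\operatorname{tr}[G(H+\epsilon I)^{-1}]\ge\frac{v^TGv}{\epsilon|v|^2}.$$
Since $F(\phi)<\infty$, we get $G(x)(\nabla\phi(x)-x)=0$ almost everywhere in $U$. By continuity, this holds at every differentiability point in $U$. Thus every $x\in U$ lies on a flat segment pointing toward $m$. As $U$ is open, it must be empty. Hence $\phi=|x|^2/2$ and $\Lambda(1)=J/2$.

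For the upper bound, apply Lemma 4 of Appendix B with $\Phi=|x|^2/2$, $s=\beta$ and grid spacing of order $C^{-1/d}$. The encoder in that lemma is then the Gibbs encoder of the grid itself. ∎

The grid encoder is a discretization of the channel that adds Gaussian noise of variance $1/\beta$ to each coordinate. In the range of Theorem 2, knowledge of the labels brings no first-order improvement over this channel. The condition $\log C=o(\beta)$ is sharp: by (6) and Theorem 1, the floor is beaten by a constant factor when $\log C/\beta$ has a positive limit.

The experiments of [1] set $\beta=d/\sigma^2$, where $\sigma^2$ is the k-means distortion. For optimal k-means codebooks $\sigma^2\asymp C^{-2/d}$, so for unruled posteriors Theorem 2 gives
$$L^*(C,\beta)\ge(1-o(1))\frac{\sigma^2J}{2d}.\tag{7}$$
By a cellwise Taylor expansion, $\sigma^2J/(2d)$ is also the asymptotic loss of a *hard* lattice quantizer whose cells have covariance $\sigma^2I/d$. For uniform features in dimensions one and two, equal intervals and regular hexagons are such quantizers, and they are asymptotically optimal for k-means [17]. In these cases, no codebook has a relaxed loss asymptotically below the hard loss of the unsupervised quantizer that sets the temperature.

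### B. Fixed $\beta$: Migration and Collision

Call a sequence of codebooks *asymptotically optimal* if $L_\beta(\mathcal M)\sim L^*(C,\beta)$.

**Theorem 3.** *Suppose that the posterior is not fanned, $\beta$ is fixed and $C\to\infty$. Then*
$$L^*(C,\beta)\sim\frac{\Lambda(0)}{\sqrt{2\beta\log C}},\qquad \Lambda(0)=\inf\{F(\phi):\operatorname{osc}|\nabla\phi|^2\le1\}>0.\tag{8}$$
*For $d=1$, we have $\Lambda(0)=\frac14\big(\int\sqrt{Gp}\,dx\big)^2$. In every dimension, the following hold.*

1. *For every asymptotically optimal sequence, both $|m_K|/\sqrt{\log C}$ and its reciprocal are bounded in probability on the event $G(X)\ne0$.*
2. *For every such sequence and every $\epsilon>0$, some ball of radius $C^{-\epsilon}$ contains at least $C^{1-d\epsilon-o(1)}$ codevectors.*
3. *There is an asymptotically optimal sequence whose nearest-neighbor quantizers are constant on $\mathcal X$, and hence retain no information about $Y$.*

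*Proof.* Equation (8) is Theorem 1 with $\theta=0$.

For $d=1$, admissibility means that $a\le|\phi'|\le\sqrt{a^2+1}$ almost everywhere, for some $a\ge0$. The monotone function $\phi'$ increases by at most one on each side of its sign change, so $\int H\,dx\le2$. The Cauchy–Schwarz inequality gives $F(\phi)\ge\frac14(\int\sqrt{Gp})^2$. Equality holds when $\phi'$ runs from $-1$ to $1$ with $\phi''$ proportional to $\sqrt{Gp}$.

For part 1, every subsequence has a further subsequence with a limit $\phi$ as in Proposition 1, and $F(\phi)<\infty$. The minimizers of $\phi$ form a convex set, so $H=0$ almost everywhere on $\{\nabla\phi=0\}$. Hence $\nabla\phi\neq0$ almost everywhere on $\{G\ne0\}$. Since $\beta m_K/t-\nabla\phi(X)\to0$ in probability and $t\asymp\sqrt{\log C}$, the claim follows.

For part 2, Proposition 1 gives $R=O(\sqrt\tau)$. By inequality (10) of Appendix A, codevectors outside a ball of radius $O(\sqrt\tau)$ have $g_k\ge2\tau$ throughout $\mathcal X$. Their total weight is at most $1/C$, so deleting them multiplies the loss by at most $C/(C-1)$. By (8), at least $C^{1-o(1)}$ codevectors must remain. Now cover the ball by $C^{d\epsilon+o(1)}$ balls of radius $C^{-\epsilon}$.

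For part 3, take the codebooks of Proposition 2. They have $R\ge t^{1/4}/(2\beta)\to\infty$ and $R=O(t)$. Repeat each codebook
$$N=\lceil e^{5\beta\rho R+t}\rceil=C^{o(1)}$$
times, and add one codevector $m_0$ of norm $R-3\rho$. The size is eventually at most $C$. Every $x\in\mathcal X$ is strictly closer to $m_0$ than to any other codevector. On the other hand,
$$w_0(x)\le N^{-1}e^{\beta[(R+\rho)^2-(R-4\rho)^2]/2}\le e^{-t}.$$
The soft loss therefore increases by at most $O(e^{-t})$. Let $\eta\to0$ along a diagonal sequence. ∎

## V. Bonus Result: Posteriors That Escape the Bound

This section shows that the hypothesis of Theorem 1 cannot be weakened. For a fanned posterior, distant codevectors produce useful hard partitions at any temperature.

**Theorem 4.** *If the posterior is fanned, then $L^*(C,\beta)\le c\,C^{-2/(2d-1)}$ for all $C\ge2$ and $\beta>0$, where $c$ does not depend on $C$ or $\beta$.*

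*Proof.* Let $\phi$ be as in the definition, and let $A$ bound the derivative of $P_x$. For a unit vector $v$, almost everywhere,
$$|\partial_vP_x|^2\le A^2|v-\nabla\phi|^2=2A^2(1-\partial_v\phi).$$
Integrate along a segment of length $l=|x'-x|$ and apply Cauchy–Schwarz. For almost all pairs, and then by continuity for all pairs,
$$|P_{x'}-P_x|^2\le2A^2\,l\,\big(l-\phi(x')+\phi(x)\big).\tag{9}$$

Following the net argument of Bronshtein and Ivanov [18], choose $O(\delta^{-d})$ regular points $x_j$, with unit gradients $u_j$, such that the points $x_j+u_j$ form a $\delta$-net of the set $\{x+\nabla\phi(x):x\text{ regular}\}$. The tangent planes $\ell_j$ satisfy
$$\phi(x)-\ell_j(x)\le\langle\nabla\phi(x)-u_j,x-x_j\rangle\le\tfrac14|x+\nabla\phi(x)-x_j-u_j|^2.$$
Thus $\phi-\delta^2\le\max_j\ell_j\le\phi$. Discard repeated planes.

Partition $\mathcal X$ first by the largest $\ell_j$, and then by the nearest point $z$ of a grid of spacing $\delta$ in $u_j^\perp$. There are $O(\delta^{1-2d})$ cells. Take $x,x'$ in one cell, ordered so that $a=\langle u_j,x'-x\rangle\ge0$. Then $\phi(x')-\phi(x)\ge a-\delta^2$ and $l(l-a)\le l^2-a^2\le d\delta^2$. By (9) and (1), the partition has loss $O(\delta^2)$.

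It remains to approximate this partition by Gibbs encoders. For small $\epsilon>0$, put
$$u_{jz}=\sqrt{1-\epsilon^2|z|^2}\,u_j+\epsilon z,\qquad b_{jz}=\ell_j(0)-\epsilon|z|^2/2.$$
Then
$$\langle u_{jz},x\rangle+b_{jz}=\ell_j(x)+\epsilon\big(\langle z,x\rangle-|z|^2/2\big)+O(\epsilon^2).$$
For almost every $x$ and all sufficiently small $\epsilon$, this is maximized only by the cell of $x$. Since $|u_{jz}|=1$, the codevectors $m_{jz}=(s-b_{jz})u_{jz}$ satisfy
$$-\tfrac12|x-m_{jz}|^2=s\big(\langle u_{jz},x\rangle+b_{jz}\big)-\tfrac12s^2+O(1).$$
Let $s\to\infty$ and then $\epsilon\to0$. By bounded convergence, $L^*(C,\beta)=O(\delta^2)$ whenever $C$ is at least the number of cells. Take $\delta\asymp C^{-1/(2d-1)}$. ∎

## VI. Discussion

This paper has shown that the temperature in a soft quantizer acts as a constraint on information. Gibbs weights tie the offset of each affine score to its slope, and repetition of codevectors is a very expensive way to loosen this tie. Theorems 3 and 4 give a complete dichotomy at fixed $\beta$. Theorem 3 also supplies a mechanism for the crowding and migration reported in [1].

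The constraint is easy to remove. If each score has a free offset, all scores can be multiplied by any positive constant, so the relaxed infimum is at most the best hard Voronoi loss. Learning $\beta$ has the same effect.

Our results concern the global infimum of the population objective, asymptotically and in fixed dimension. They do not describe the local optima found by gradient descent. In particular, (7) bounds the *relaxed* loss and does not rule out the gains that [1] observes after hardening. Likewise, part 3 of Theorem 3 exhibits asymptotically optimal codebooks that harden badly, but does not assert that exact minimizers do. We have not determined the exact constant when $\beta\asymp C^{2/d}$, and we do not claim that the exponent in Theorem 4 is optimal.

## Appendix A: A Lower Bound for Arbitrary Codebooks

In this appendix we prove Proposition 1. We take the $\pi_k$ to be optimal and write
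$$\mathcal I[f]=\sum_k\int_{\mathcal X}w_k(x)f_k(x)\,dx.$$
For nonnegative $f$, this is within constant factors of $\mathbb Ef_K(X)$.

Comparing $w_k$ with the weight of a codevector of norm $R$ gives $|x-m_k|^2\le(R+\rho)^2+2g_k/\beta$. Together with (3), this yields
$$R\le|m_k|\le R+2\rho+\sqrt{2g_k(x)/\beta},\qquad(\mathbb E_x|m_K|^2)^{1/2}\le R+O(t/\beta).\tag{10}$$

**Lemma 1.** *Let $s\ge t$ and $\beta R=O(s)$. Along a subsequence, $(\psi-\psi(0))/s$ converges uniformly to a convex $\phi$, and $\mathbb E|\beta m_K/s-\nabla\phi(X)|^2\to0$. The measures $s^{-1}\nabla^2\psi\,dx$ converge to the distributional Hessian of $\phi$ against continuous functions of compact support in $\operatorname{int}\mathcal X$.*

*Proof.* By (2) and (10), the functions $\psi/s$ are uniformly Lipschitz. The Arzelà–Ascoli theorem gives $\phi$, and $\nabla\psi/s\to\nabla\phi$ boundedly almost everywhere. The Hessians converge as distributions. Being positive semidefinite, they have locally bounded mass and converge as measures. Finally,
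$$\mathbb E_x|\beta m_K/s-\nabla\psi/s|^2=s^{-2}\operatorname{tr}\nabla^2\psi.$$
This quantity is uniformly bounded by (10), and its integral over each compact subset of the interior is $O(1/s)$. So its integral over $\mathcal X$ tends to zero. ∎

**Lemma 2.** *Under the assumptions of Proposition 1, $R=O(t/\beta)$.*

*Proof.* Suppose that $\beta R/t\to\infty$ along a subsequence. Then $R\to\infty$. Apply Lemma 1 with $s=\beta R$. By (10), we have $|m_k|/R\ge1$ and $\mathbb E|m_K/R|^2\to1$. Hence $|\nabla\phi|=1$ almost everywhere. Since the posterior is not fanned, there are a label $y$ and a smooth $\chi\ge0$, compactly supported in the interior, such that
$$\gamma\triangleq\int\chi\,\langle\nabla\phi,\nabla P_x(y)\rangle\,dx\ne0.$$

We will show that the encoder has too little resolution in the direction of its own codevector. Put
$$a_k=m_k-x,\qquad\bar a=\mathbb E_xa_K,\qquad S_k=\langle a_k,\nabla\log w_k\rangle=\beta\langle a_k,a_k-\bar a\rangle.$$
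By (10), $\mathbb E_x|a_K|^2=O(R^2)$ uniformly in $x$. For Lipschitz functions $f_k$, the divergence theorem applied to $\chi w_kf_ka_k$ gives
$$\mathcal I[\chi\langle a,\nabla f\rangle]+\mathcal I[\chi fS]=\mathcal I\big[f\,(d\cdot\chi-\langle a,\nabla\chi\rangle)\big].\tag{11}$$
Let $\bar g=\mathbb E_xg_K$. Since $g_k-\bar g=\frac\beta2(|a_k|^2-\mathbb E_x|a_K|^2)$, we can write
$$S_k=(g_k-\bar g)+Q_k,\qquad Q_k=\tfrac\beta2\big(|a_k-\bar a|^2+\mathbb E_x|a_K-\bar a|^2\big)\ge0.$$

We use (11) three times. First, $f=1$ gives
$$\mathcal I[\chi Q]=\mathcal I[\chi S]=O(R).$$
Second, take $f=g$. Here $\langle a,\nabla g\rangle=-S$, and $\mathbb E_xg_K^2=O(\tau^2)$ by (3). Since $gQ\ge0$,
$$\mathcal I[\chi(g-\bar g)^2]\le\mathcal I[\chi gS]=\mathcal I[\chi S]+O(\tau R)=O(\tau R).$$
These two estimates imply
$$\mathcal I[\chi|S|]=O(\sqrt{\tau R}+R).$$
Third, let $f_k$ be $P_x(y)-\pi_k(y)$, clipped to $[-h,h]$. Then (11) gives
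$$\big|\mathcal I[\chi\langle a/R,\nabla f\rangle]\big|=O\big(h(1+\sqrt{\tau/R})\big).\tag{12}$$

Because $t^2\ge2\beta\tau$, we have $tR/\tau\ge2\beta R/t\to\infty$. We can therefore choose $h$ so that $th^2\to\infty$ while the right side of (12) tends to zero. By the Pinsker and Markov inequalities, clipping occurs with probability $O(1/(th^2))\to0$. Also, $a_K/R-\nabla\phi(X)\to0$ in mean square. So the left side of (12) tends to $|\gamma|>0$, a contradiction. ∎

We may now apply Lemma 1 with $s=t$. By (5),
$$\frac{2\beta}{t^2}\big(g_K(X)-\psi(0)\big)-\Gamma_\phi(X)\to0\quad\text{in probability}.$$
By (3) with $u=\sqrt t$, the first term lies, with probability tending to one, in a deterministic interval of length $(1-\theta)^2+o(1)$. Hence $\phi$ is $\theta$-admissible. The next lemma completes the proof of Proposition 1.

**Lemma 3.** *Along this subsequence, $\liminf tL_\beta(\mathcal M)\ge F(\phi)$.*

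*Proof.* Let $q(x)=2\sqrt{P_x}$, taken componentwise, so that $G=\nabla q\nabla q^T$ with $\nabla q$ a $d\times|\mathcal Y|$ matrix. Put $e_k=q-2\sqrt{\pi_k}$. For each $\eta>0$ there is $h>0$ such that
$$D(P_x\|\pi_k)\ge\tfrac{1-\eta}2\min(|e_k|,h)^2.$$
For small $|e_k|$ this follows from Taylor's theorem, and otherwise from the Hellinger bound $D\ge|e_k|^2/4$.

Let $f_k$ be the projection of $e_k$ onto the ball of radius $h$. Its gradient is bounded, and it equals $\nabla q$ outside an event of probability $O(1/t)$. For a smooth $d\times|\mathcal Y|$ matrix field $B$ of compact support in the interior, integration by parts gives
$$\mathcal I[\langle\nabla f,B\rangle]=-\mathcal I\big[\langle f,B^T\nabla\log w+\operatorname{div}B\rangle\big].$$
The score $\nabla\log w_K$ has conditional mean zero. By Young's inequality and (2), the right side is at most
$$\frac t2\,\mathbb E|f_K(X)|^2+\frac1{2t}\int\frac{\operatorname{tr}(B^T\nabla^2\psi\,B)+|\operatorname{div}B|^2}{p}\,dx.$$
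Let $\mathsf H$ be the distributional Hessian of $\phi$. Passing to the limit and then letting $\eta\to0$, we obtain
$$\liminf tL_\beta(\mathcal M)\ge\int\langle\nabla q,B\rangle\,dx-\frac12\int\frac1p\operatorname{tr}\big(B^T\mathsf H(dx)B\big).$$

By density in $L^2(dx+\operatorname{tr}\mathsf H)$, this extends to bounded Borel fields $B$ of compact support in the interior. Take $B=p(H+\epsilon I)^{-1}\nabla q$ on a compact subset of the interior, and set it to zero elsewhere and on a null set carrying the singular part of $\mathsf H$. The right side is then at least the integral of $\frac12p\operatorname{tr}[G(H+\epsilon I)^{-1}]$ over that subset. Exhaust the interior and take the supremum over $\epsilon$. ∎

## Appendix B: Constructing Nearly Optimal Codebooks

In this appendix we prove Proposition 2. We first build an encoder with arbitrary offsets, and then simulate the offsets by repetition.

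Let $\Phi$ be a finite function on $\mathbb R^d$ such that $\Phi-\epsilon|x|^2/2$ is convex for some $\epsilon>0$. Its Legendre transform $\Phi^*$ has a $1/\epsilon$-Lipschitz gradient. Let $\mathcal X_0\subset\operatorname{int}\mathcal X$ be a full-measure set of regular points, and let $\Omega$ be the $r$-neighborhood of $\nabla\Phi(\mathcal X_0)$ for some $r>0$. Let $\Xi$ consist of the points in $\Omega$ of a cubic grid of spacing $\delta$. Define an encoder with outputs $\xi\in\Xi$ by
$$W(\xi\mid x)\propto e^{-s\Delta_x(\xi)},\qquad\Delta_x(\xi)=\Phi(x)+\Phi^*(\xi)-\langle x,\xi\rangle.$$

**Lemma 4.** *If $s\to\infty$ and $s\delta^2\to0$, the information loss of $W$ is at most $(F(\Phi)+o(1))/s$.*

*Proof.* Decode $\xi$ as $P_{\hat x}$, where $\hat x$ is the projection of $\nabla\Phi^*(\xi)$ onto $\mathcal X$. Fix $x\in\mathcal X_0$. The function $\Delta_x$ is convex and nonnegative, and it vanishes at $\xi_0=\nabla\Phi(x)$. Its gradient $\nabla\Phi^*-x$ is $1/\epsilon$-Lipschitz, so
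$$|\nabla\Delta_x|^2\le2\Delta_x/\epsilon,\qquad\Delta_x(\xi+z)\le2\Delta_x(\xi)+|z|^2/\epsilon.\tag{13}$$
In particular, (1) gives $D(P_x\|P_{\hat x})=O(\Delta_x(\xi))$ uniformly.

We first obtain a bound that is uniform in $x$. Choose $0<\lambda\le1/4$ with $\lambda\operatorname{diam}\Omega\le r/2$. Send $\xi\in\Xi$ to a grid point $\xi'$ nearest to $\xi_0+\lambda(\xi-\xi_0)$. For large $s$, this map takes $\Xi$ into itself and is at most $(1+1/\lambda)^d$-to-one. By convexity and (13),
$$s\Delta_x(\xi')\le s\Delta_x(\xi)/2+1.$$
Using $u\le e^{u/2}$, we find
$$\sum_\xi W(\xi\mid x)\,s\Delta_x(\xi)\le\frac{\sum_\xi e^{-s\Delta_x(\xi)/2}}{\sum_\xi e^{-s\Delta_x(\xi)}}\le e\,(1+1/\lambda)^d.$$

Next we compute the pointwise limit. The Hessian $H$ of $\Phi$ at $x$ satisfies $H\succeq\epsilon I$. Inverting the expansion in Alexandrov's theorem gives
$$\nabla\Phi^*(\xi_0+z)=x+H^{-1}z+o(|z|),\qquad\Delta_x(\xi_0+z)=\tfrac12z^TH^{-1}z+o(|z|^2).$$
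By convexity, $\Delta_x(\xi_0+z)\ge c_x|z|^2$ on the bounded set $\Omega$, for some $c_x>0$. After the change of variable $z\mapsto\sqrt s\,z$, the sums defining the conditional loss are Riemann sums of vanishing mesh with a Gaussian majorant. The rescaled variable has the limit law $N(0,H)$. By (1), $s$ times the conditional loss therefore tends to $\frac12\operatorname{tr}(GH^{-1})$. Bounded convergence in $x$ finishes the proof. ∎

To leave room for discretization, we need the admissibility constraint to be strict.

**Lemma 5.** *For $\theta<1$, the value of $\Lambda(\theta)$ is unchanged if we require $\operatorname{osc}\Gamma_\phi<(1-\theta)^2$.*

*Proof.* For $\theta=0$, replace $\phi$ by $(1-\epsilon)\phi$. Otherwise, put $\omega=(1-\theta)^2$, and add a constant to an admissible $\phi$ so that $-\omega\le\Gamma_\phi\le0$ on a full-measure set of regular points. For $\alpha>0$, define
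$$v=\nabla\phi-\theta x,\qquad\sigma^2=\alpha^2+\theta^2|x|^2-2\theta\phi=\alpha^2-\Gamma_\phi+|v|^2.$$
Then $\sigma\ge\alpha$, and $\bar\sigma=\max\sigma$ stays bounded as $\alpha\to0$. Fix $\alpha$ with $\alpha\bar\sigma<\omega$. For $0<\epsilon<\alpha$, set
$$\phi_\epsilon=\phi+\epsilon\sigma/\theta.$$

This function is convex. Indeed, the map $u\mapsto u+\frac\epsilon\theta\sqrt{\alpha^2+\theta^2|x|^2-2\theta u}$ is increasing for $u\le\phi(x)$. Writing $\phi$ as the supremum of its tangent planes $\ell_{x'}$ at the chosen regular points gives
$$\phi_\epsilon(x)=\sup_{x'}\left\{\ell_{x'}(x)+\frac\epsilon\theta\sqrt{|\theta x-\nabla\phi(x')|^2+\alpha^2-\Gamma_\phi(x')}\right\},$$
which is a supremum of convex functions.

Since $\nabla\sigma=-\theta v/\sigma$, direct differentiation yields
$$\alpha^2+\epsilon^2-\Gamma_{\phi_\epsilon}=(1-\epsilon/\sigma)^2(\alpha^2-\Gamma_\phi),$$
$$H_\epsilon=\left(1-\frac\epsilon\sigma\right)H+\frac{\epsilon\theta}\sigma\left(I-\frac{vv^T}{\sigma^2}\right)\succeq\left(1-\frac\epsilon\alpha\right)H.$$
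By the first identity,
$$\operatorname{osc}\Gamma_{\phi_\epsilon}\le(1-\epsilon/\bar\sigma)^2(\alpha^2+\omega)-(\alpha-\epsilon)^2.$$
The right side equals $\omega$ at $\epsilon=0$ and has negative derivative there, so it is less than $\omega$ for small $\epsilon$. The second identity gives $F(\phi_\epsilon)\le F(\phi)/(1-\epsilon/\alpha)$. Let $\epsilon\to0$. ∎

*Proof of Proposition 2.* By Lemma 5, choose $\phi$ with $\operatorname{osc}\Gamma_\phi<(1-\theta)^2$ and $F(\phi)\le\Lambda(\theta)+\eta$. Extend it to a convex function on $\mathbb R^d$ by its tangent planes, and set $\Phi=\phi+\epsilon|x|^2/2$. Then $F(\Phi)\le F(\phi)$.

At $\xi=\nabla\Phi(x)$, we have
$$|\xi|^2-2\theta\Phi^*(\xi)=\Gamma_\Phi(x).$$
Choose $\mathcal X_0$ so that the essential bounds on $\Gamma_\phi$ hold throughout it. Taking first $\epsilon$ and then $r$ small, we ensure that the left side has oscillation strictly less than $(1-\theta)^2$ on $\Omega$. By (4), there is $\kappa>0$ such that
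$$b(\xi)=\frac{t^2}{2\beta}|\xi|^2-t\Phi^*(\xi)$$
eventually has oscillation at most $(1-2\kappa)\tau$ on $\Omega$.

Take $s=t$ and the grid $t^{-3/4}(\mathbb Z+\frac12)^d$. For each $\xi\in\Xi$, put
$$n(\xi)=\big\lceil t\,e^{b(\xi)-\min_\Xi b}\big\rceil$$
copies of the codevector $t\xi/\beta$ in the codebook. Their total Gibbs weight is proportional to $n(\xi)e^{t\langle x,\xi\rangle-t^2|\xi|^2/(2\beta)}$, and so it is at most $(1+1/t)W(\xi\mid x)$. Giving all the copies the same class distribution, Lemma 4 yields
$$\limsup tL_\beta(\mathcal M)\le\Lambda(\theta)+\eta.$$
The codebook has $O(t^{1+3d/4}C^{1-2\kappa})$ entries. Since $\theta<1$, we have $t=O(\log C)$, and the size is eventually at most $C^{1-\kappa}$. ∎
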